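# Convergence of Weiszfeld Sweeps for $L_q$ Multiple Rotation Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $L_q$ Weiszfeld algorithm for multiple rotation averaging visits the cameras in turn and gives each one unsmoothed Weiszfeld step. For a single rotation with clustered data, the iteration either lands exactly on a data point or converges to the minimum. This paper asks whether that alternative survives when the steps of different cameras are interleaved. For $1<q<2$ and almost all measurements, we prove that it does on a class of view graphs that includes the complete graphs and all graphs with every edge in five triangles. There, a run that never meets a zero residual converges linearly to the global minimum if its initial cost is below an explicit bound, and to a local minimum if one accumulation point satisfies a spectral condition that tolerates outliers. On graphs made of two bridgeless parts joined by two disjoint edges, the alternative fails for almost all nearly consistent measurements when $1<q<(5-\sqrt5)/2$. This threshold is sharp for four cameras. For $q=1$, on the complete graph with four nodes, almost every start misses the minimum for almost all measurements in an open set.

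**Index Terms**—Weiszfeld algorithm, multiple rotation averaging, $L_q$ optimization, matching cut.

## 1 Introduction / Literature Review

This paper studies the algorithm of Aftab, Hartley and Trumpf [1] for estimating rotations $R_1,\dots,R_N$ from measured relative rotations $R_{ij}$. The cost is

$$C(R_1,\dots,R_N)=\frac1q\sum_{ij\in E}d(R_{ij}R_i,R_j)^q,\qquad 1\le q<2, \tag{1}$$

where $d$ is the angle metric and $E$ is the edge set of the view graph.

For one unknown rotation, [1, Theorem 3.6] shows that the $L_q$ Weiszfeld iteration, with suitably clustered data and start, converges to the minimum unless it gets stuck exactly at a data point. The reason is that a non-optimal data point repels nearby iterates. For many rotations, [1, Algorithm 1] applies one such step at each node in turn, as in the $L_1$ version [2], and no convergence theorem is given.

Local minima are one obstacle to such a theorem, but there is another, present even where the cost is convex. The data points of a node are supplied by its neighbours, and they move. A node with a small residual takes a short step, because one of its weights is large. If the neighbour follows closely, the next step is shorter still. We ask whether such a chase can bring the algorithm to rest at a non-stationary point without any residual ever vanishing. The answer depends on the cuts of the graph and on $q$, and the critical exponent is $3$ minus the golden ratio.

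The closest earlier results concern $q=1$. In location theory, Radó [3] proved convergence of a modified multifacility Weiszfeld iteration under additional hypotheses. Rosen and Xue [4] gave examples in which Miehle's original multifacility iteration converges to a non-optimal point. Maunu and Lerman [5] constructed adversarial measurements for which $L_1$ coordinate descent on rotations has spurious fixed points. Our result for $q=1$ adds that, on an open set of problems, failure occurs from almost every start.

Convergence theory for block coordinate descent on manifolds, as in [6], does not settle the case $q>1$. The weights here are unbounded, and for every $q<2$ the iteration has fixed points that are not stationary. We know of no earlier convergence theorem for this algorithm, and no earlier example, for $q>1$, of a non-stationary limit reached without a residual vanishing on the way.

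Our convexity condition is a variant of the Laplacian bounds of Wilson, Bindel and Snavely [7] and Wilson and Bindel [8]. The new part of the argument describes how nodes can slow one another down, and then counts the equations that this imposes on the measurements.

## 2 The $L_q$ Weiszfeld Sweep

### 2.1 Residuals, forces and loads

The graph $G$ is connected, with $N\ge2$ nodes and no loops. Parallel edges represent repeated measurements; the notation $ij$ always refers to one particular edge. We identify skew-symmetric matrices with vectors in $\mathbb R^3$ and write $a=2-q$.

For a *configuration* $x=(R_1,\dots,R_N)$ define

$$r_{ij}=\log(R_i^{-1}R_{ji}R_j),\qquad \theta_{ij}=|r_{ij}|,\qquad f_{ij}=\theta_{ij}^{-a}r_{ij},\qquad g_i=\sum_{j}f_{ij}.$$

We call $r_{ij}$ the *residual*, $f_{ij}$ the *force* and $g_i$ the *load*. An edge is *tight* if $\theta_{ij}=0$ and a *half-turn* if $\theta_{ij}=\pi$. For $q>1$, a tight edge has zero force.

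A node is *balanced* if $g_i=0$ and *loaded* otherwise. Since $f_{ji}=-f_{ij}$, the loads sum to zero. A *gauge change* $R_i\mapsto R_iQ$ preserves $C$ and turns all residuals by one common rotation.

Consider a path $x\exp(t\xi)=(R_i\exp(t\xi_i))_i$. For $0<\theta_{ij}<\pi$, the usual formula for the differential of the logarithm gives

$$\dot f_{ij}=A_{ij}(\xi_j-\xi_i)+\tfrac12 f_{ij}\times(\xi_i+\xi_j). \tag{2}$$

Here $A_{ij}$ is symmetric, with eigenvalue $(q-1)\theta^{-a}$ along $r_{ij}$ and eigenvalue $\theta^{-a}\frac\theta2\cot\frac\theta2$ orthogonal to it. In particular $0\preceq A_{ij}\prec\theta_{ij}^{-a}I$. Also $|\dot\theta_{ij}|\le|\xi_j-\xi_i|$, and

$$\dot C=-\sum_i\langle g_i,\xi_i\rangle,\qquad \ddot C=\sum_{ij\in E}\Big(\langle \xi_j-\xi_i,A_{ij}(\xi_j-\xi_i)\rangle+\langle f_{ij},\xi_i\times\xi_j\rangle\Big). \tag{3}$$

Thus, for $q>1$, a configuration without half-turns is stationary exactly when every node is balanced.

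### 2.2 Algorithm

The update of node $i$ is

$$R_i\leftarrow R_i\exp(s_i),\qquad s_i=g_i/w_i,\qquad w_i=\sum_j\theta_{ij}^{-a}. \tag{4}$$

At a half-turn either logarithm may be used. A *sweep* updates every node once, in an arbitrary but fixed order. A *run* is the sequence of configurations produced by repeated sweeps. This is the iteration of [1, Algorithm 1], and it commutes with gauge changes. Accumulation points are understood up to gauge.

The following local fact is the classical energy argument for Gauss–Seidel iteration. It is proved in appendix A.1.

**Lemma 2.1.** *Let $Y$ be a set of nodes that are balanced at $x^*$ and meet no tight edge or half-turn. Suppose that the Hessian of $C$ in their positions $y$ is positive definite. For nearby positions $p$ of the other nodes, there is a smooth $y^*(p)$ at which $Y$ is balanced. Near $x^*$, one pass of (4) over $Y$ contracts $y-y^*(p)$ by a factor $\kappa<1$, in a fixed norm.*

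### 2.3 Getting stuck

A node that meets a tight edge has infinite weight and does not move. We call a run *unstuck* if none of its configurations has a tight edge. The next lemma is proved in appendix A.2.

**Lemma 2.2.** *Let $1\le q<2$ and let all degrees be at least two. For almost all measurements, almost every start gives an unstuck run. Moreover, given any null set of configurations, the run from almost every start avoids it.*

## 3 Convergence Theorems

### 3.1 Cohesive graphs

For a forest $T\subseteq E$, let $c(T)$ be the number of components of $G-T$. Let $e(T)$ be the number of edges of $T$ that share an endpoint with another edge of $T$. We call $G$ *cohesive* if

$$e(T)>3c(T)-6\quad\text{for every forest }T. \tag{5}$$

A cohesive graph has no *matching cut*, that is, no cut made of disjoint edges. In particular it has no bridge.

**Lemma 3.3.** *A connected simple graph is cohesive if it is complete with $N\ge3$, or if every edge lies in at least five triangles, or if every nonempty set $S$ of at most $N/2$ nodes has at least $|S|+6$ boundary edges.*

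*Proof:* We may assume $c(T)\ge2$. A forest that disconnects a complete graph is a spanning star, so $c=2$ and $e>0$.

In the other two cases, every cut contained in $T$ has at least six edges counted by $e(T)$. In the second case, take one edge of the cut and one further cut edge from each of its five triangles. In the third, the uncounted edges are disjoint, so at most $|S|$ of them cross the cut. Summing over the components of $G-T$ gives $2e\ge6c$. □

### 3.2 Regular configurations

Let $1<q<2$. For $\rho>0$, let $\lambda_\rho$ be the second smallest Laplacian eigenvalue of the spanning subgraph of edges with $\theta_{ij}<\rho$. A configuration is *regular* if it has no half-turn and, for some $\rho\le\pi/2$,

$$(q-1)\,\lambda_\rho\,\rho^{q-2}>\max_i\sum_j\theta_{ij}^{q-1}. \tag{6}$$

This is an open condition. It allows tight edges and gross outliers. For instance, on a complete graph where each node has at most $\epsilon N$ residuals of size $\rho$ or more, $\lambda_\rho\ge(1-2\epsilon)N$. For any $\epsilon<1/2$, condition (6) then holds if $\rho$ is below a bound independent of $N$.

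Let $\lambda$, $D$ and $\Delta$ be the second Laplacian eigenvalue, maximum degree and diameter of $G$. Put

$$\varepsilon_0=\min\Big\{\frac{(q-1)\lambda}{3D},\ \frac{\pi}{8\Delta}\Big\}.$$

Call $x$ and $x'$ *linked* if $x'Q=x\exp(\xi)$ for some $Q$ and $\xi$, with $\sum_i\xi_i=0$, all $|\xi_i|<\pi$, and $x\exp(t\xi)$ regular for $0\le t\le1$.

**Lemma 3.4.** *Let $1<q<2$.*

1. *The cost is strictly convex along such a path if $\xi\ne0$.*
2. *Suppose that $x,x'$ are linked, and that each node is either balanced in both or has the same rotation in both. Then $x=x'$ up to gauge.*
3. *Every regular configuration has a gauge-invariant neighbourhood in which any two configurations are linked. Any two configurations with all $\theta_{ij}<\varepsilon_0$ are regular and linked.*

The proof is in appendix A.3.

### 3.3 Convergence theorem

**Theorem 3.5.** *Let $1<q<2$ and let $G$ be cohesive. For almost all measurements, almost every start gives an unstuck run, and every unstuck run has the following properties.*

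1. *If it converges up to gauge to a configuration without half-turns, that configuration is stationary.*
2. *If it has a regular accumulation point, it converges linearly to a local minimum, which is strict up to gauge.*
3. *If $\sum_{ij}\theta_{ij}^q<\varepsilon_0^q$ at the start, it converges linearly to the global minimum.*

The proof is deferred to section 4.

### 3.4 Two ways to fail

Neither the condition on the graph nor the condition $q>1$ can be dropped. Define

$$q_*=\frac{5-\sqrt5}{2}\approx1.382 .$$

For $1<q<2$, the inequality $q<q_*$ is equivalent to $a+a^2>1$.

**Theorem 3.6.** *Let $G$ consist of two disjoint, connected, bridgeless graphs $G_1,G_2$, joined by two disjoint edges.*

1. *Let $1<q<q_*$. For almost all measurements with $\min C$ sufficiently small, some unstuck run converges up to gauge to a non-stationary configuration without half-turns. This run satisfies $\sum\theta_{ij}^q<\varepsilon_0^q$ at the start.*
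2. *Let $q_*<q<2$, and let each of $G_1,G_2$ consist of two nodes joined by at least two edges. Then all conclusions of Theorem 3.5 hold.*

**Theorem 3.7.** *Let $q=1$ and let all degrees be at least two. For almost all measurements the following holds. Suppose that a configuration $x^*$ has no half-turn, and that*

- *its tight edges are $k\ge2$ disjoint edges;*
- *at each of their endpoints $i$, the total force $F_i$ of the non-tight edges satisfies $0<|F_i|<1$;*
- *the remaining nodes, if any, satisfy the hypotheses of lemma 2.1.*

*Then, for almost every start, $x^*$ is not an accumulation point of the run.*

*On the complete graph $K_4$ there is a nonempty open set of measurements for which the global minimum is unique up to gauge and has this form. For almost all of these, the limiting cost from almost every start exceeds $\min C$.*

These theorems are proved in sections 5 and 6.

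## 4 Proof of the Convergence Theorem

Throughout this section $1<q<2$ and the run is unstuck. Cohesion is used only in the last step.

**Outline 1.**

1. The cost decreases, and loaded nodes travel a finite distance.
2. A regular accumulation point is the limit of the run.
3. At a non-stationary limit, loaded nodes must be slowed down by balanced ones.
4. This imposes many equations on the measurements.
5. On a cohesive graph there are too many equations.

### 4.1 Decreasing cost

We use the descent argument of [1] in quantitative form. The map $\exp:\mathbb R^3\to\mathrm{SO}(3)$ does not increase distances, so after (4) the new residual angles are at most $|r_{ij}-s_i|$. By concavity of $t^{q/2}$,

$$C_{\rm old}-C_{\rm new}\ge\tfrac12\sum_j\theta_{ij}^{-a}\big(|r_{ij}|^2-|r_{ij}-s_i|^2\big)=\tfrac12w_i|s_i|^2=\tfrac12|g_i|\,|s_i|. \tag{7}$$

Since $w_i\ge\pi^{-a}$, the steps tend to zero. Moreover, during any stretch of the run on which $|g_i|\ge g_{\min}>0$, node $i$ travels at most $2/g_{\min}$ times the decrease in cost.

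### 4.2 A regular accumulation point is the limit

Work in the compact space of configurations modulo gauge. Let $\Omega$ be the set of accumulation points, and suppose that it contains a regular point and at least one other point. Let $U$ be an open neighbourhood of the regular point as in lemma 3.4(3).

Choose $\bar x\in\Omega\cap U$ whose set $S$ of loaded nodes has maximum size. Choose $\eta>0$ so that the closed ball $B$ of radius $2\eta$ about $\bar x$ lies in $U$, does not contain $\Omega$, and has the loads on $S$ bounded away from zero.

The steps tend to zero. Hence there are arbitrarily late stretches of the run in $B$ whose initial points tend to $\bar x$ and whose final points have distance tending to $\eta$ from $\bar x$. Along a subsequence, these points converge in $\mathrm{SO}(3)^N$ to configurations $x$ and $x'$.

By (7), $x$ and $x'$ agree on $S$. By maximality of $S$, both are balanced outside $S$. Lemma 3.4(2) makes them equal up to gauge, although they are at distance $\eta$. This contradiction shows that the run converges up to gauge.

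### 4.3 Brakes

Suppose that the run converges up to gauge to a non-stationary $x^*$ without half-turns. A loaded node travels a finite distance, so the run converges in $\mathrm{SO}(3)^N$, and we take $x^*$ to be that limit.

Let $T$ be the set of tight edges of $x^*$. The components of the spanning subgraph with edge set $T$ are called *clusters*. For a loaded node put $u_i=g_i/|g_i|$, evaluated at $x^*$. A *group* is a maximal set of loaded nodes in one cluster with the same $u_i$.

**Lemma 4.8.** *Suppose that a cluster has $b$ balanced nodes and $k$ groups of size one. Then $b\ge\max(k,1)$. If the cluster also has a larger group, then $b>k$.*

*Proof:* Write the current configuration as $x^*\exp(\xi)$. For a loaded node $i$, let $z_i>0$ be the total length of its remaining steps. Their directions tend to $u_i$, so

$$\xi_i=-z_i(u_i+o(1)). \tag{8}$$

At an update of $i$, let $m$ be its smallest residual angle. Call a neighbour $j$ that attains $m$ the *brake* of this update. Since $w_i\le Dm^{-a}$ and $a<1$,

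$$m=O(|s_i|^{1/a})=o(|s_i|). \tag{9}$$

At late times the edge to the brake therefore belongs to $T$. Its residual is then $\log(\exp(-\xi_i)\exp\xi_j)$, so $|\xi_i-\xi_j|\le2m$. By (8) and (9),

$$\xi_j=-z_i(u_i+o(1)). \tag{10}$$

In particular, a loaded brake belongs to the same group as $i$.

We claim that every group $\mathcal A$ is braked by a balanced node infinitely often. Otherwise all its late brakes lie in $\mathcal A$. Put $M=\max_{i\in\mathcal A}|\xi_i|>0$. An update of a node in $\mathcal A$ lowers $M$ by at most $2m$, because the brake does not move. Since $M\to0$, summing over all future updates and using (9) gives

$$M\le\sum2m=o\Big(\sum_{i\in\mathcal A}z_i\Big)=o(M),$$

which is impossible. The claim follows, and with it $b\ge1$.

Call the interval between consecutive updates of a balanced node a *stay*. Every other node is updated exactly once during a stay. By (10), a late stay can brake only one group.

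Now consider $n$ consecutive late sweeps. They meet at most $b(n+1)$ stays of the cluster. Each group of size one needs a balanced brake in every sweep, so these groups use $kn$ different stays. By the claim, the number of further stays used by a larger group tends to infinity with $n$. Letting $n\to\infty$ proves the lemma. □

### 4.4 Counting equations

The measurements can be recovered from a configuration and its forces:

$$R_{ji}=R_i\exp\big(|f_{ij}|^{a/(q-1)}f_{ij}\big)R_j^{-1}.$$

This map is locally Lipschitz. With the gauge fixed by $R_1=I$, configurations have $3(N-1)$ parameters, and measurements have $3|E|$. Put $\beta=|E|-N+1$. We obtain the following principle.

**(G)** Let $\mathcal F\subset(\mathbb R^3)^E$ be a gauge-invariant set of forces. Suppose that it is semialgebraic of dimension less than $3\beta$, or a null subset of a linear space of dimension $3\beta$. Then, for almost all measurements, no configuration has its forces in $\mathcal F$.

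Also, for almost all measurements, no cycle has product $I$. Tight edges then always form a forest.

For a limit as in section 4.3, let $L$ be the number of loaded nodes and $\Gamma$ the number of groups. Write $c=c(T)$, and let $c_1\ge1$ be the number of components of $G-T$ containing a loaded node. Define $X=3|T|-L-2\Gamma$.

**Lemma 4.9.** *For almost all measurements, every such limit satisfies*

$$e(T)\le X\le3c-c_1-5. \tag{11}$$

*If $X=0$, every cluster with an edge consists of one loaded and one balanced node.*

*Proof:* Consider a cluster with $b$ balanced nodes, $\ell$ loaded nodes and $\gamma$ groups, of which $k$ have size one. It has $b+\ell-1$ edges. Since $2(\ell-\gamma)\ge\ell-k$, its contribution to $X$ is

$$3(b-1)+2(\ell-\gamma)\ \ge\ (b+\ell-1)+2(b-1)-k .$$

By lemma 4.8, $2(b-1)\ge k$ unless $b=k=1$. In that case $\ell=1$, and the cluster is a single edge contributing zero. Every other cluster contributes at least its number of edges. This proves $e(T)\le X$ and the last statement.

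For the upper bound, fix $T$, the loaded nodes and the groups; there are finitely many choices. The loads are described by $L$ positive magnitudes and $\Gamma$ directions. They sum to zero on each component of $G-T$.

Select one group $\mathcal A$. In a component meeting $\mathcal A$, the loads outside $\mathcal A$ determine both the direction of $\mathcal A$ and its total magnitude in that component. In any other component with a loaded node, one magnitude is determined by the remaining data. Thus one direction and $c_1$ magnitudes are redundant, and the possible loads form a semialgebraic set of dimension at most $L+2\Gamma-c_1-2$.

The forces vanish on $T$. Given the loads, they range over an affine space of dimension $3(|E|-|T|-N+c)$. The possible forces therefore have dimension at most

$$3(|E|-|T|-N+c)+L+2\Gamma-c_1-2=3\beta-X+3c-c_1-5 .$$

By (G), every choice with $X>3c-c_1-5$ occurs only for a null set of measurements. □

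### 4.5 Convergence to the minimum

Since $c_1\ge1$, inequality (11) contradicts (5). This proves part 1 of Theorem 3.5. The statement about almost every start is lemma 2.2.

For part 2, section 4.2 gives convergence up to gauge, and part 1 shows that the limit is stationary. By lemma 3.4 it is a strict local minimum up to gauge.

The forces at a stationary point form a circulation, and circulations form a space of dimension $3\beta$. As $G$ has no bridge, those vanishing on a given edge form a proper subspace. By (G), for almost all measurements the limit has no tight edge, so the sweep is smooth near it. By (3) and (6), the Hessian there is positive semidefinite, and its kernel consists of the gauge directions. The calculation in appendix A.1 then gives linear convergence modulo gauge. The steps decay geometrically, so the rotations themselves converge linearly.

For part 3, all accumulation points and all global minima have residual angles below $\varepsilon_0$. By lemma 3.4(3), part 2 applies. By lemma 3.4(2), its limit equals any global minimum up to gauge. This completes the proof of Theorem 3.5. □

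## 5 Two-Edge Cuts: Proof of Theorem 3.6

Denote the joining edges by $i_1j_1$ and $i_2j_2$, with $j_l\in G_1$ and $i_l\in G_2$. Let $\theta_l$ be their residual angles. The notation $\asymp$ means equality up to factors bounded above and below by positive constants.

### 5.1 The chase

Consider a configuration $x^*$ without half-turns in which only the joining edges are tight, $i_1$ and $i_2$ are loaded, and all other nodes are balanced. The two loads are opposite. Let $u$ be the direction of $g_{i_2}$.

Near $x^*$, an update of $i_l$ has length $\asymp\theta_l^a$. This is much larger than $\theta_l$, so the new angle is also $\asymp\theta_l^a$.

At an update of $j_l$, let $r=r_{j_li_l}$, and let $F$ and $w$ be the total force and weight of its edges in $G_1$. Its step $s$ satisfies

$$r-s=\frac{wr-F}{\theta_l^{-a}+w},$$

so the new angle is $\asymp\theta_l^a|F-wr|$.

Put $\sigma_l=\theta_l^a$ when $i_l$ is the next of the two nodes to be updated, and $\sigma_l=\theta_l$ otherwise. The two updates then read

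$$i_l:\quad |s_{i_l}|\asymp\sigma_l,\quad\sigma_l'\asymp\sigma_l;\qquad\qquad j_l:\quad\sigma_l'\asymp\sigma_l^{a^2}|F-wr|^a. \tag{12}$$

The exponent $a+a^2$ arises when $\sigma_l$ and $|F-wr|$ have the same order.

### 5.2 Failure for $q<q_*$

**The limit point.** Minimize the cost of $G_1$ alone. Place $i_1,i_2$ so that the joining edges are tight. Then minimize the cost of $G_2$ over its remaining nodes. Call the result $x^*$. Its cost tends to zero with $\min C$.

All nodes except possibly $i_1,i_2$ are balanced. Forces with this property that vanish on the joining edges form a linear space $\mathcal V$ of dimension $3\beta$. Since $G_1,G_2$ are connected and bridgeless, requiring a further force to vanish defines a proper subspace of $\mathcal V$. So does requiring $g_{i_2}=0$. By (G), for almost all measurements $x^*$ is as in section 5.1.

If $\min C$ is small, the matrices $A_{ij}$ of the non-tight edges are large and the forces are small. By (3), the Hessian of each part $G_1,G_2$ is then positive definite on variations that vanish at one of its nodes.

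**Coordinates.** After every update, restore the gauge $R_{i_1}=R^*_{i_1}$. Write $R_{i_2}=R_{i_2}^*\exp p$. Only the updates of $i_1$ and $i_2$ change $p$. Each moves it by a distance $\asymp\sigma_l$, in a direction as close to $u$ as we wish if the neighbourhood is small.

Let $y$ list the nodes other than the four endpoints. Let $y^*(p)$ be their balanced position when the joining edges are tight, as given by lemma 2.1, and put $e=y-y^*(p)$.

At $e=0$ and $\theta_1=\theta_2=0$, the forces of $G_1$ on $j_1,j_2$ are opposite vectors $-F(p),F(p)$, with $F(0)=0$. The derivative $DF(0)$ is minus a Schur complement of a positive definite Hessian, so it is invertible. Thus $|F(p)|\asymp|p|$.

**An invariant region.** Suppose that at the start of a sweep

$$0<\sigma_1,\sigma_2\le\eta^2|p|,\qquad |e|\le\eta|p|,\qquad |p|\le p_0. \tag{13}$$

We choose $\eta$ small, and then $p_0$ small. The implied constants below are independent of both.

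By induction over the updates of the sweep, the $\sigma_l$ and the change in $p$ are $O(\eta^2|p|)$, while $e=O(\eta|p|)$. Indeed, these bounds give $|F-wr|\asymp|p|$ at the updates of $j_1,j_2$. Then (12) gives a new value $\sigma_l=O(\eta^{2a^2}|p|^{a+a^2})$, which is negligible against $\eta^2|p|$ because $a+a^2>1$.

At the end of the sweep, in either order of $i_l$ and $j_l$, we therefore have

$$\sigma_l'\asymp\sigma_l^{a^2}|p|^a,\qquad |p'-p|=O(\eta^2|p|),\qquad |e'|\le\kappa|e|+O(\eta^2|p|). \tag{14}$$

Hence the first two conditions of (13) persist as long as $|p|\le p_0$. In particular the run remains unstuck, and the polygonal path traced by $p$ avoids the origin.

**Shooting.** Fix $0<z<p_0/4$. For each $v\perp u$ with $|v|\le z$, start from $p=-zu+v$ and $e=0$, with fixed nonzero joining residuals small enough for (13). Every segment of the path of $p$ has positive component along $u$, and transverse component at most half as large. Thus $|p|<3z$ while $\langle p,u\rangle\le0$.

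Suppose that every path reaches the plane $u^\perp$. The crossing point $h(v)$ is continuous in $v$, and $|h(v)-v|\le z/2$. Brouwer's theorem, applied to $v\mapsto v-h(v)$, gives a path with $h(v)=0$. This is impossible.

Some path therefore stays in $\langle p,u\rangle<0$ forever. Its steps are summable, so $p\to p_\infty$ and $\sigma_l\to0$. If $p_\infty\ne0$, then (14) gives $\sigma_l'\ge\mathrm{const}\cdot\sigma_l^{a^2}$. Since $a^2<1$, this prevents a positive sequence from tending to zero. Hence $p\to0$, and (13) gives $e\to0$.

The run converges up to gauge to the non-stationary point $x^*$. It starts as close to $x^*$ as we wish, which gives the bound on its initial cost. Part 1 is proved.

### 5.3 Convergence for $q>q_*$

Let $G$ be as in part 2, and suppose that an unstuck run has a non-stationary limit without half-turns. A forest cannot disconnect $G_1$ or $G_2$, so $c\le2$. Lemma 4.9 forces $c=2$, $c_1=1$ and $X=0$. After exchanging $G_1,G_2$ if necessary, the limit is as in section 5.1.

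Let $H$ be the sum of the matrices $A_{ij}$ over the edges of $G_1$. We claim that, for almost all measurements, $u$ is not an eigenvector of $H$.

The matrix $H$ depends analytically on the forces in $G_1$. These range over the connected set on which they sum to zero and satisfy $0<|f|<\pi^{q-1}$. For small collinear forces $H$ is not scalar, so it is non-scalar almost everywhere. The vector $u$ depends only on the forces in $G_2$, which are unrestricted in $\mathcal V$. The exceptional forces thus form a null subset of $\mathcal V$, and (G) proves the claim.

Consider a late update of $j_2$, and put $Z=|\xi_{j_1}|+|\xi_{j_2}|$. The current stay of each $j_l$ brakes an update of $i_l$. By (10),

$$\xi_{j_1}-\xi_{j_2}=Z(u+o(1)).$$

By (9), $r$ agrees to leading order with the last step of $i_2$. Hence $r=\sigma_2(u+o(1))$ and $\sigma_2\le2Z$. The forces of $G_1$ sum to zero at the limit, so (2) gives

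$$F-wr=Z\,Hu-w\sigma_2u+o(Z).$$

Its component orthogonal to $u$ has length at least $\mathrm{const}\cdot Z$. By (12), the values of $\sigma_2$ before successive updates of $j_2$ satisfy

$$\sigma_2'\ge\mathrm{const}\cdot\sigma_2^{a+a^2}.$$

Since $a+a^2<1$, they cannot tend to zero. This contradiction proves conclusion 1 of Theorem 3.5 for $G$. The other conclusions follow as in section 4.5, because $G$ has no bridge. □

## 6 The Case $q=1$: Proof of Theorem 3.7

### 6.1 A null set of successful starts

Fix the gauge at an endpoint of one tight edge. Let $p\in\mathbb R^{3k-3}$ describe the position of one endpoint of each other tight edge, with $p=0$ at $x^*$. Write the residuals of the $k$ edges as $\theta_l\omega_l$, with $\omega_l\in S^2$. For the remaining nodes put $e=y-y^*(p)$, as in section 5.2.

Consider an endpoint with residual $\theta_l\omega_l$, whose other edges have total force $F$ and weight $w$. Its step is

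$$s=\frac{\theta_l(\omega_l+F)}{1+\theta_lw}.$$

The new residual is $\theta_l$ times an analytic vector function that equals $-F$ at $\theta_l=0$. Since $F\ne0$, the sweep extends to a smooth map $\Phi$ of $(\theta,e,p,\omega)$ across $\theta=0$. Near $x^*$ it satisfies, uniformly in $\omega$,

$$\begin{aligned}\theta_l'&=\theta_l\big(|F_i||F_j|+o(1)\big),&|e'|&\le\kappa|e|+O(|\theta|),\\ p'&=p+O(|\theta|),&\omega'&=\omega^*(p)+O(|\theta|+|e|).\end{aligned} \tag{15}$$

Here $i,j$ are the endpoints of edge $l$, and $\omega^*$ is smooth.

By (15), there is a $\kappa_1<1$ such that every run coming sufficiently close to $x^*$ stays close and converges at rate $O(\kappa_1^t)$, where $t$ counts sweeps. If $x^*$ is an accumulation point, the run therefore converges at this rate to $z^*=(0,0,0,\omega^*(0))$.

The derivative $D\Phi(z^*)$ is block triangular. It has the eigenvalue $1$ with multiplicity $3k-3$, and its other eigenvalues lie inside the unit disc. It is the identity on the tangent space $E^c$ of the manifold of fixed points $(0,0,p,\omega^*(p))$. On an invariant complement $E^s$, it contracts a suitable norm by some $\kappa_2<1$.

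We now use the standard cone argument of stable manifold theory. Take the maximum norm on $E^c\oplus E^s$, and a neighbourhood of $z^*$ on which $\Phi-D\Phi(z^*)$ is $\delta$-Lipschitz, where $1-\delta>\max(\kappa_1,\kappa_2+\delta)$. Let $\Sigma$ consist of the points whose orbits stay in this neighbourhood and converge to $z^*$ at rate $O(\kappa_1^t)$.

Suppose that the difference $v$ of two distinct points of $\Sigma$ has $|v^c|\ge|v^s|$. This inequality persists under $\Phi$, and $|v^c|$ is multiplied by at least $1-\delta$ in each sweep. That contradicts the rate of convergence.

Hence $\Sigma$ lies in a Lipschitz graph over $E^s$. Since $\dim E^c=3k-3>0$, it is null, and so is the corresponding set of configurations. By lemma 2.2, almost every run avoids it. This proves the first assertion.

### 6.2 An open set of examples

On $K_4$, choose the measurements so that at the identity configuration $r_{12}=r_{34}=0$, and $r_{ij}=\varepsilon u_{ij}$ for the other four edges, where

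$$\begin{aligned}u_{13}&=\tfrac13(1,1,\sqrt7),&u_{14}&=\tfrac13(1,-1,-\sqrt7),\\ u_{23}&=\tfrac13(-1,1,-\sqrt7),&u_{24}&=\tfrac13(-1,-1,\sqrt7).\end{aligned}$$

These are unit vectors. They give $F_1=-F_2=(\frac23,0,0)$ and $F_4=-F_3=(0,\frac23,0)$.

Allow each measurement to be perturbed by less than $\delta\varepsilon$. Write $R_i=\exp(\varepsilon\xi_i)$ with $\xi_1=0$. As $\varepsilon,\delta\to0$, the function $C/\varepsilon$ converges locally uniformly to

$$\Psi=|\xi_1-\xi_2|+|\xi_3-\xi_4|+\sum_{i\le2<j}|u_{ij}+\xi_j-\xi_i| .$$

The inequality $|u+v|\ge1+\langle u,v\rangle$ for unit $u$ gives

$$\Psi\ge4+\tfrac13\big(|\xi_1-\xi_2|+|\xi_3-\xi_4|\big).$$

If $\Psi=4$, then $\xi_1=\xi_2$, $\xi_3=\xi_4$, and $\xi_3$ is parallel to all four $u_{ij}$. So $\xi=0$ is the unique minimum of $\Psi$.

At a global minimum of $C$, the cost is $O(\varepsilon)$, so $\xi$ is bounded and must tend to zero. For small $\varepsilon,\delta$, the total force of the four edges other than $12$ and $34$ then has norm close to $2/3$ at each node. It cannot balance a unit force, so edges $12$ and $34$ are tight.

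With these edges tight and $R_1=I$, the cost is the sum of the distances from $R_3$ to four rotations that lie in a small ball and not on one geodesic. It is strictly convex on that ball and has its global minimum there [1, Theorem 3.4]. The minimum is therefore unique and has the required form.

Finally, a run whose cost tends to $\min C$ must accumulate at this minimum. The last assertion follows. □

## 7 Remarks and Extensions

### 7.1 The initial point

The initialization in [1, Algorithm 1] makes every edge of a spanning tree tight. In exact arithmetic no node then moves. A small random perturbation with a density removes this difficulty, by lemma 2.2.

### 7.2 Translations

The proof of Theorem 3.5 also applies to $\sum|x_j-x_i-t_{ij}|^q$ with $x_i\in\mathbb R^3$. For $q>1$ this cost is strictly convex, with compact sublevel sets, modulo translations. Hence, for $1<q<2$, a cohesive graph and almost all $t_{ij}$, every unstuck run converges to the global minimum, whatever its initial cost.

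### 7.3 What is not proved

We do not prove convergence on $\mathrm{SO}(3)$ when no accumulation point is regular, and we do not treat limits with half-turns. Cohesion is a sufficient condition and is not claimed to be necessary. Theorem 3.6 leaves out $q=q_*$, and proves sharpness only for four nodes. Its first part gives the existence of a failing run; unlike Theorem 3.7, it does not give a set of failing starts of positive measure.

## 8 Conclusion

For $1<q<2$ and generic measurements on a cohesive graph, the Weiszfeld sweep has a convergence theorem of the same form as the one for a single rotation. From a start of sufficiently low cost, it either meets a zero residual exactly or reaches the global minimum. No smoothing or inner iteration is needed. A two-edge cut between bridgeless parts destroys this property for $1<q<(5-\sqrt5)/2$, and at $q=1$ the sweep can miss the minimum from almost every start, even on a complete graph. These results give a reason to prefer an exponent above one when the sweep is used.

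## Appendix A

### A.1 Local contraction: Proof of Lemma 2.1

The implicit function theorem gives $y^*(p)$. Let $H$ be the Hessian in the variables $y$. By (2) and (3), the update of a balanced node linearizes to

$$\xi_i\leftarrow\xi_i-(H\xi)_i/w_i .$$

The diagonal block satisfies $H_{ii}=\sum_jA_{ij}\prec w_iI$. So this update lowers $\langle\xi,H\xi\rangle$ by at least $|(H\xi)_i|^2/w_i$. If a whole pass gives no decrease, then $H\xi=0$.

The linearized pass is thus a strict contraction in the $H$-norm, and continuity gives the lemma. If $H$ is only semidefinite, the same calculation gives a strict contraction modulo its kernel. □

### A.2 Null sets: Proof of Lemma 2.2

Regard the update of a node of degree $n\ge2$ as a function of its rotation $R$ and the $n$ rotations $Y_l$ predicted by its neighbours. It is analytic on the connected set where all $0<d(R,Y_l)<\pi$.

This set contains a balanced point, obtained by taking residuals of equal length that sum to zero. There, by (2), the derivative in $R$ is $I-\sum_lA_l/w$, which is positive definite. The Jacobian determinant in $R$ is therefore nonzero almost everywhere.

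For a fixed configuration, the $Y_l$ range freely with the measurements. By Fubini's theorem, for almost all measurements each update is a local diffeomorphism outside a null set of configurations. Preimages of null sets are then null. Apply this to every finite sequence of updates, and note that the configurations with a tight edge or a half-turn form a null set. □

### A.3 Convexity: Proof of Lemma 3.4

1\) For $\theta_{ij}<\rho\le\pi/2$ we have $A_{ij}\succeq\frac12(q-1)\rho^{q-2}I$. Also

$$|\langle f_{ij},\xi_i\times\xi_j\rangle|\le\tfrac12\theta_{ij}^{q-1}(|\xi_i|^2+|\xi_j|^2).$$

If $\sum\xi_i=0$ and $\xi\ne0$, then (3) and (6) give $\ddot C>0$.

It remains to account for tight edges. Each residual is analytic along the path. It either vanishes at finitely many times, or vanishes identically, in which case $\xi_i=\xi_j$ and the edge contributes nothing to the estimate. Since $C$ is continuously differentiable for $q>1$, strict convexity follows.

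2\) At every node with the same rotation in $x$ and $x'$, we have $\xi_i=\log Q$. The other nodes are balanced at both ends of the path. The loads sum to zero, so (3) gives $\dot C=0$ at both ends. By part 1, $\xi=0$.

3\) Put $Q_i=R_i^{-1}R_i'$. If the $Q_i$ lie in an open ball of radius $\pi/4$, they have a Riemannian centre of mass $\bar Q$ in that ball [9]. Then $\xi_i=\log(Q_i\bar Q^{-1})$ satisfies $\sum\xi_i=0$ and $|\xi_i|<\pi/2$, and $x'\bar Q^{-1}=x\exp\xi$. If $x,x'$ are close up to gauge, $\xi$ is small. As regularity is an open condition, the first statement follows.

Now suppose that both configurations have all residual angles below $\varepsilon_0$. Bi-invariance gives $d(Q_i,Q_j)<2\varepsilon_0$ on every edge. So all $Q_i$ are at distance less than $2\Delta\varepsilon_0\le\pi/4$ from $Q_1$, and the construction applies.

The logarithm is $2$-Lipschitz on the ball of radius $\pi/2$, so $|\xi_i-\xi_j|<4\varepsilon_0$ on every edge. Measuring from the nearer end of the path, all residual angles along it are below $\rho=3\varepsilon_0$. Then $\lambda_\rho=\lambda$ and

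$$\max_i\sum_j\theta_{ij}^{q-1}<D\rho^{q-1}\le(q-1)\lambda\rho^{q-2},$$

which is (6). □
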